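\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\alg}{\textsc{Per-FedAvg-PG}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bfseries Personalized Federated Reinforcement Learning without a Bias Lemma: A Short Convergence Proof for Meta-Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Beikmohammadi, Khirirat and Magn\'usson for \alg, a federated policy-gradient method that learns an initialization for each agent to personalize. We condition on the batch used for adaptation, so the bias and variance caused by that batch never have to be computed. Its error merely displaces the point at which a gradient is evaluated, as client drift does, and one Lipschitz inequality controls both displacements and the smoothness of the objective. The resulting bound implies the original one term by term, under weaker hypotheses. It also holds for an arbitrary estimate of the inner gradient. With a Hessian-aided estimate it gives $\mathcal O(\varepsilon^{-2})$ trajectories per agent in $\mathcal O(\varepsilon^{-3/2})$ rounds, a rate that the original paper left open.
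\end{abstract}

\noindent\textbf{Keywords:} Federated reinforcement learning; MAML; policy gradient; local updates; short proofs

\section{Introduction}

Agents with related control problems can save experience by training together, yet one policy seldom suits them all. Model-agnostic meta-learning (MAML)~\cite{maml} lets them share an initialization, from which each takes a gradient step of its own. Per-FedAvg~\cite{perfedavg} trains such an initialization by local updates and periodic averaging.

Beikmohammadi, Khirirat and Magn\'usson~\cite{bkm} brought this scheme to reinforcement learning under the name \alg. Their main theorem bounds the average squared gradient of the personalized objective, with explicit constants, assuming only bounded rewards and a regular policy class. It implies that $\mathcal O(\varepsilon^{-3/2})$ communication rounds suffice to reach an $\varepsilon$-stationary point.

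\paragraph{The gap.}
The proof in~\cite{bkm}, the only one we know, passes through five lemmas. At its center is the study of an estimator built from three batches, one of which determines the law of another. Its bias is bounded first. Its second moment is then split into three terms, one of which requires the variance of a random matrix. Smoothness and client drift are handled separately, and Young's inequality assembles the pieces. Known descent lemmas~\cite{yyz,as} would shorten the assembly, but they take bias and variance bounds as inputs and so leave the central part in place. Most of that part can be removed.

\paragraph{Three departures from the existing proof.}
\emph{(i) The inner batch is frozen.} Once the inner batches are known, each estimator is a product of two independent sample means, and its expectation is explicit.
\emph{(ii) One inequality does the analytic work.} That expectation is the meta-gradient formula evaluated at perturbed arguments. A single deterministic estimate (Lemma~\ref{lem:two}) therefore replaces the separate arguments for smoothness, inner-loop bias and inner-loop variance.
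\emph{(iii) Only vectors are averaged.} The sampled Hessian is applied to a fixed vector before its variance is taken, so matrix variances and Frobenius norms disappear.

\paragraph{Contributions.}
We prove~\cite[Theorem~1]{bkm} in the stronger form of Theorem~\ref{thm:main}; Table~\ref{tab:compare} lists the differences. The complete argument, starting from the law of a trajectory, is Appendices~\ref{app:pg}--\ref{app:main}. It uses only calculus and elementary probability, and it quotes no result from the literature. Since it asks nothing of the inner gradient except a small mean squared error, it also yields the $\mathcal O(\varepsilon^{-2})$ trajectory complexity sought in~\cite[Remark~5]{bkm} (Corollary~\ref{cor:rates}).

\begin{table}[t]
\centering\small
\caption{The original theorem and the version proved here. The constants are defined in Sections~\ref{sec:algo} and~\ref{sec:analysis}.}
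\label{tab:compare}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
 & \cite[Theorem 1]{bkm} & Theorem~\ref{thm:main}\\
\midrule
matrix norm in the policy assumption & Frobenius & spectral\\
outer step size & $\beta\le1/(6L_F)$ & any $\beta>0$\\
inner gradient & mean of a fresh batch & arbitrary\\
coefficient of $L_F^2G_F^2\beta^2\tau^2$ & $3/2$ & $1$\\
coefficient of $\hat b^2$ (fresh batches) & $9/2$ & $2$\\
variance constant & $3(\sigma^2+\hat b^2)$ & $\sigma^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
\textbf{Local SGD.} Following the averaged iterate and completing a square in the ascent step is the method of Yu, Yang and Zhu~\cite{yyz} for unbiased gradients. Ajalloeian and Stich~\cite{as} give a descent lemma for biased gradients. Our bound on the spread of the local iterates is the one in~\cite{bkm}.
\textbf{Personalized FL.} Lemma~\ref{lem:two} is the smoothness calculation of~\cite{perfedavg,bkm} with the inner direction left free. Measuring the adaptation error by its mean square is familiar in compositional optimization; the closest instance is Lemma~1 of Wang, Yuan, Ying and Yang~\cite{moml}, for supervised MAML on one node. Gao, Li and Huang~\cite{glh} obtain the sample and communication orders of Corollary~\ref{cor:rates}(ii) for federated compositional problems whose data distributions do not depend on the parameter.
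\textbf{Policy gradients.} Lemma~\ref{lem:pg} and the ideas in its proof are known~\cite{shen,sgmrl,bkm}; we prove it so that no work is hidden. The recursive estimator in Corollary~\ref{cor:rates}(ii) is due to Shen et al.~\cite{shen}. Our contribution is the arrangement (i)--(iii), which lets these tools deliver the full theorem without the estimator analysis of~\cite{bkm}.

\section{Problem setup}\label{sec:setup}

\emph{The model is that of~\cite{bkm}. Appendix~\ref{app:proofs} contains the proofs.}

\subsection{Per-agent MDPs and policy gradients}

Agent $i\in\{1,\dots,n\}$ has a finite Markov decision process (MDP) with initial law $\mu_i$, kernel $P_i$ and reward $r_i$. The horizon $H\ge0$, the discount $\gamma\in[0,1)$ and the policy class $\pi(a|s;\theta)$, $\theta\in\R^d$, are common to all agents. Write $\E_\theta$ for expectation over a trajectory $\xi=(s_0,a_0,\dots,s_H,a_H)$ drawn from
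\[
q_i(\xi;\theta):=\mu_i(s_0)\prod_{h=0}^{H}\pi(a_h|s_h;\theta)\prod_{h=0}^{H-1}P_i(s_{h+1}|s_h,a_h).
\]
With $R_i^h:=\sum_{t=h}^H\gamma^tr_i(s_t,a_t)$, the expected return is $J_i(\theta):=\E_\theta R_i^0$. Define the following functions of $(\xi;\theta)$, where $D$ is the Jacobian in $\theta$:
\[
\psi_h:=\nabla_\theta\log\pi(a_h|s_h;\theta),\qquad
z:=\sum_{h=0}^H\psi_h,\qquad
g_i:=\sum_{h=0}^HR_i^h\psi_h,\qquad
u_i:=Dg_i+g_iz^\top .
\]

\subsection{Assumptions}

Vectors carry the Euclidean norm and matrices the spectral norm. The variance of a random vector $X$ is $\E\norm{X-\E X}^2$.

\begin{assumption}[Bounded rewards]\label{as:reward}
Every reward has absolute value at most $\Rmax$.
\end{assumption}

\begin{assumption}[Policy regularity]\label{as:policy}
Each $\pi(a|s;\cdot)$ is positive and $C^2$. Its logarithm has gradient of norm at most $G$, and a $\Lambda$-Lipschitz Hessian of norm at most $M$.
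\end{assumption}

In~\cite{bkm} the two Hessian conditions are imposed in the Frobenius norm, which implies ours with the same $M$ and $\Lambda$. Put $N:=H+1$ and $c:=\Rmax/(1-\gamma)^2$. The constants of~\cite{bkm}, multiplied out, are
\[
G_J:=cG,\qquad L_J:=c(NG^2+M),\qquad \rho_J:=c(N^2G^3+3NGM+\Lambda).
\]

\subsection{Regularity of the per-agent objectives}

Both assumptions are in force from now on.

\begin{lemma}[Policy-gradient regularity]\label{lem:pg}
We have $\nabla J_i(\theta)=\E_\theta g_i$ and $\nabla^2J_i(\theta)=\E_\theta u_i$, where $\norm{g_i}\le G_J$ and $\norm{u_i}\le L_J$ for all $(\xi;\theta)$. Moreover, $\nabla^2J_i$ is $\rho_J$-Lipschitz.
\end{lemma}

In particular $\norm{\nabla J_i}\le G_J$ and $\norm{\nabla^2J_i}\le L_J$, so $\nabla J_i$ is $L_J$-Lipschitz.

\section{Objective and algorithm}\label{sec:algo}

\subsection{The meta-objective}

For an adaptation step $\alpha>0$, the agents maximize
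\[
F:=\frac1n\sum_{i=1}^nF_i,\qquad F_i(\theta):=J_i\big(\theta+\alpha\nabla J_i(\theta)\big).
\]
We treat the direction of adaptation as a free variable $w\in\R^d$ and set
\[
\Phi_i(\theta,w):=\big(I+\alpha\nabla^2J_i(\theta)\big)\nabla J_i(\theta+\alpha w).
\]
The chain rule gives $\nabla F_i(\theta)=\Phi_i(\theta,\nabla J_i(\theta))$. Let
\[
G_F:=(1+\alpha L_J)G_J,\qquad
L_F:=(1+\alpha L_J)^2L_J+\alpha\rho_JG_J,\qquad
\kappa:=\alpha L_J(1+\alpha L_J).
\]
By Lemma~\ref{lem:pg}, $\norm{\Phi_i}\le G_F$, and hence $\norm{\nabla F}\le G_F$.

\begin{lemma}[Two-point inequality]\label{lem:two}
For all $x,y,w\in\R^d$,
\[
\norm{\Phi_i(x,w)-\nabla F_i(y)}\le L_F\norm{x-y}+\kappa\norm{w-\nabla J_i(x)}.
\]
In particular, taking $w=\nabla J_i(x)$, the gradients $\nabla F_i$ and $\nabla F$ are $L_F$-Lipschitz.
\end{lemma}

\subsection{Stochastic meta-gradient estimator}

Fix $\theta$ and $w$. Let $\hat H$ be the average of $u_i(\xi;\theta)$ over a \emph{curvature batch} of $m_{\mathrm h}$ trajectories from $q_i(\cdot;\theta)$. Let $\hat g_{\mathrm{out}}$ be the average of $g_i(\xi;\theta+\alpha w)$ over an \emph{outer batch} of $m_{\mathrm{out}}$ trajectories from $q_i(\cdot;\theta+\alpha w)$. All these trajectories are independent. Define
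\[
\widehat\Phi_i(\theta,w):=(I+\alpha\hat H)\,\hat g_{\mathrm{out}} .
\]

\begin{lemma}[The estimator at a fixed inner direction]\label{lem:est}
The vector $\widehat\Phi_i(\theta,w)$ has norm at most $G_F$, mean $\Phi_i(\theta,w)$, and variance at most
\[
\sigma^2:=\frac{G_F^2}{m_{\mathrm{out}}}+\frac{\alpha^2L_J^2G_J^2}{m_{\mathrm h}} .
\]
\end{lemma}

\subsection{The algorithm}

Fix $\theta^0\in\R^d$ and an outer step size $\beta>0$. For rounds $0\le k<K$ and local steps $0\le t<\tau$, set
\begin{equation}\label{eq:alg}
\theta_i^{k,0}:=\theta^k,\qquad
\theta_i^{k,t+1}:=\theta_i^{k,t}+\beta\,\widehat\Phi_i\big(\theta_i^{k,t},w_i^{k,t}\big),\qquad
\theta^{k+1}:=\frac1n\sum_{i=1}^n\theta_i^{k,\tau}.
\end{equation}
At each step the agents first choose their \emph{inner directions} $w_i^{k,t}$, by any randomized rule. Let $\mathcal G^{k,t}$ be the $\sigma$-algebra of the whole history up to and including these $n$ choices. Given $\mathcal G^{k,t}$, the curvature and outer batches are drawn as above, independently across agents.

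\alg\ is the case in which $w_i^{k,t}$ is the average of $g_i(\xi;\theta_i^{k,t})$ over an \emph{inner batch} of $m_{\mathrm{in}}$ fresh independent trajectories from $q_i(\cdot;\theta_i^{k,t})$.

\section{Convergence analysis}\label{sec:analysis}

Let $\bar\theta^{k,t}:=\frac1n\sum_i\theta_i^{k,t}$ and $\Delta:=\sup F-F(\theta^0)$. Since $|J_i|\le\Rmax/(1-\gamma)$, we have $\Delta\le2\Rmax/(1-\gamma)$. The stationarity measure and the mean squared inner error are
\[
\mathcal E:=\frac1{K\tau}\sum_{k<K}\sum_{t<\tau}\E\norm{\nabla F(\bar\theta^{k,t})}^2,
\qquad
\delta^2:=\frac1{nK\tau}\sum_{i=1}^n\sum_{k<K}\sum_{t<\tau}\E\norm{w_i^{k,t}-\nabla J_i(\theta_i^{k,t})}^2 .
\]
If $\hat\theta$ is the iterate $\bar\theta^{k,t}$ at an independent uniform index $(k,t)$, then $\E\norm{\nabla F(\hat\theta)}^2=\mathcal E$. Every bound below therefore also holds for this random output.

\subsection{Main theorem}

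\begin{theorem}[Convergence]\label{thm:main}
Under Assumptions~\ref{as:reward} and~\ref{as:policy}, for all $\alpha,\beta>0$ and every rule for the inner directions, the iteration~\eqref{eq:alg} satisfies
\begin{equation}\label{eq:main}
\mathcal E\le\frac{2\Delta}{\beta K\tau}+L_F^2G_F^2\beta^2\tau^2+2\kappa^2\delta^2+\frac{L_F\beta\sigma^2}{n}.
\end{equation}
For \alg\ we have $\kappa\delta\le\hat b:=\kappa G_J/\sqrt{m_{\mathrm{in}}}$. Consequently, with $\hat\sigma^2:=3(\sigma^2+\hat b^2)$,
\begin{equation}\label{eq:bkm}
\mathcal E\le\frac{2\Delta}{\beta K\tau}+\frac32L_F^2G_F^2\beta^2\tau^2+\frac92\hat b^2+\frac{L_F\beta\hat\sigma^2}{n}.
\end{equation}
\end{theorem}

The constants $G_F,L_F,\hat b,\hat\sigma^2$ are exactly those of~\cite{bkm}, whose Theorem~1 is~\eqref{eq:bkm} for $\beta\le1/(6L_F)$. The range $\beta>1/L_F$ is covered only because the bound is trivial there.

\begin{proof}[Proof sketch]
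Condition on $\mathcal G^{k,t}$ and complete a square in the smoothness inequality. Lemma~\ref{lem:est} bounds the noise of the averaged step, and Lemma~\ref{lem:two} bounds the distance from its mean direction to $\nabla F(\bar\theta^{k,t})$. Then sum over the steps. Appendix~\ref{app:main} gives the details.
\end{proof}

\subsection{Rates}

Nothing in this subsection is needed for Theorem~\ref{thm:main}. To illustrate the freedom in the inner direction, consider the following \emph{Hessian-aided rule}, which runs the estimator of~\cite{shen} along the server iterates. Agent $i$ uses one direction $w_i^k$ throughout round $k$. If $\tau$ divides $k$, then $w_i^k$ is the average of $g_i(\xi;\theta^k)$ over $\tau^2$ fresh trajectories from $q_i(\cdot;\theta^k)$. Otherwise
\begin{equation}\label{eq:track}
w_i^k:=w_i^{k-1}+\frac1\tau\sum_{j=1}^{\tau}u_i(\xi_j;y_j)\,(\theta^k-\theta^{k-1}).
\end{equation}
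Here the pairs $(y_j,\xi_j)$ are fresh and independent, $y_j$ is uniform on the segment $[\theta^{k-1},\theta^k]$, and $\xi_j\sim q_i(\cdot;y_j)$.

\begin{corollary}[Rates]\label{cor:rates}
Take $\beta=\tau^{-2}$, $K=\tau^3$ and $m_{\mathrm h}=m_{\mathrm{out}}=1$. Each method below has $\mathcal E=\mathcal O(\tau^{-2})$, so it attains $\mathcal E\le\varepsilon$ with $\tau=\Theta(\varepsilon^{-1/2})$ and $K=\mathcal O(\varepsilon^{-3/2})$. The number of trajectories per agent is
\begin{enumerate}\itemsep0pt
\item[(i)] $\mathcal O(\varepsilon^{-3})$ for \alg\ with $m_{\mathrm{in}}=\tau^2$;
\item[(ii)] $\mathcal O(\varepsilon^{-2})$ for the iteration~\eqref{eq:alg} with the Hessian-aided rule.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison of sample costs]
A separate second-order bias estimate~\cite[Proposition~1]{bkm} lowers the cost of the unmodified algorithm to $\mathcal O(\varepsilon^{-5/2})$. It uses a cancellation in the expectation over the inner batch, which our conditioning gives up, and we do not reprove it. Part~(ii) gets below that cost by changing the inner estimator, as~\cite[Remark~5]{bkm} suggests. We make no claim that $\mathcal O(\varepsilon^{-2})$ is optimal.
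\end{remark}

\section{Conclusion}

Conditioning on the inner directions reduces the convergence of \alg\ to policy-gradient regularity, one Lipschitz inequality and the variance of an average. The same step frees the theorem from any particular inner estimator. The limits of the original guarantee remain: it concerns stationarity, it assumes that all agents participate, and its constants are worst case.

\appendix

\section{Proofs}\label{app:proofs}

We omit the agent index in the proofs of the three lemmas. The following fact is used repeatedly.
\begin{itemize}
\item[(V)] An average of $m$ independent random vectors, each of variance at most $B^2$, has variance at most $B^2/m$. This applies in particular to vectors of norm at most $B$.
\end{itemize}

\subsection[Policy-gradient regularity]{Proof of Lemma~\ref{lem:pg} (policy-gradient regularity)}\label{app:pg}

\begin{proof}
Expectations are finite sums and $\nabla q=qz$. Hence, for a $C^1$ integrand $f(\xi;\theta)$ and a unit vector $e$, the derivative in direction $e$ obeys
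\begin{equation}\label{eq:score}
\partial_e\,\E_\theta f=\E_\theta\big[\partial_ef+\inner{z}{e}f\big].
\end{equation}
Taking $f=R^0$ gives $\nabla J=\sum_h\E_\theta[R^0\psi_h]$. Given $(s_0,a_0,\dots,s_h)$, the difference $R^0-R^h$ is fixed and $\psi_h$ has mean $\sum_a\nabla\pi(a|s_h;\theta)=0$. Thus $\nabla J=\E_\theta g$. Taking $f=g$ now gives $\nabla^2J=\E_\theta u$.

The coefficients of the $\psi_h$ in $g$ satisfy $\sum_h|R^h|\le\sum_h\Rmax\gamma^h/(1-\gamma)\le c$. By Assumption~\ref{as:policy}, $Dg$ is therefore $c\Lambda$-Lipschitz, and
\[
\norm g\le cG,\qquad\norm{Dg}\le cM,\qquad\norm z\le NG,\qquad\norm{Dz}\le NM.
\]
So $u=Dg+gz^\top$ has norm at most $L_J$ and is $c(\Lambda+2NGM)$-Lipschitz in $\theta$. For fixed $\theta'$, taking $f=u(\xi;\theta')$ in~\eqref{eq:score} shows that $\theta\mapsto\E_\theta u(\xi;\theta')$ is $NGL_J$-Lipschitz. Changing first the integrand and then the law, we find that $\E_\theta u(\xi;\theta)$ has Lipschitz constant $c(\Lambda+2NGM)+NGL_J=\rho_J$.
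\end{proof}

\subsection[Two-point inequality]{Proof of Lemma~\ref{lem:two} (two-point inequality)}\label{app:two}

\begin{proof}
The points $x^+:=x+\alpha w$ and $y^+:=y+\alpha\nabla J(y)$ satisfy
\[
\norm{x^+-y^+}\le(1+\alpha L_J)\norm{x-y}+\alpha\norm{w-\nabla J(x)}.
\]
By Lemma~\ref{lem:pg}, the vector
\[
\Phi(x,w)-\Phi(y,\nabla J(y))
=\big(I+\alpha\nabla^2J(x)\big)\big(\nabla J(x^+)-\nabla J(y^+)\big)
+\alpha\big(\nabla^2J(x)-\nabla^2J(y)\big)\nabla J(y^+)
\]
has norm at most $(1+\alpha L_J)L_J\norm{x^+-y^+}+\alpha\rho_JG_J\norm{x-y}$. Substituting the first display gives the claim.
\end{proof}

\subsection[The estimator]{Proof of Lemma~\ref{lem:est} (the estimator at a fixed inner direction)}\label{app:est}

\begin{proof}
Put $v:=\nabla J(\theta+\alpha w)$ and use Lemma~\ref{lem:pg}. Given $\hat H$, the estimator is an average of $m_{\mathrm{out}}$ independent vectors of norm at most $G_F$ and mean $v+\alpha\hat Hv$. In turn, $\alpha\hat Hv$ is an average of $m_{\mathrm h}$ independent vectors of norm at most $\alpha L_JG_J$ and mean $\alpha\nabla^2J(\theta)v$. This gives the norm bound and the mean. By (V) and the law of total variance, the variance is at most $G_F^2/m_{\mathrm{out}}+(\alpha L_JG_J)^2/m_{\mathrm h}$.
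\end{proof}

\subsection[Convergence]{Proof of Theorem~\ref{thm:main} (convergence)}\label{app:main}

\begin{proof}
If $L_F\beta>1$, then $\mathcal E\le G_F^2\le L_F^2G_F^2\beta^2\tau^2$ and~\eqref{eq:main} holds. Assume $L_F\beta\le1$. Fix $(k,t)$ and suppress these superscripts.

\medskip\noindent\emph{Step 1: ascent.}
The averaged iterate moves from $\bar\theta$ to $\bar\theta+\beta X$, where $X:=\frac1n\sum_i\widehat\Phi_i(\theta_i,w_i)$. Given $\mathcal G$, Lemma~\ref{lem:est} and (V) show that $X$ has mean $p:=\frac1n\sum_i\Phi_i(\theta_i,w_i)$ and variance at most $\sigma^2/n$. Since $\nabla F$ is $L_F$-Lipschitz and $L_F\beta\le1$,
\begin{align}
\frac2\beta\,\E\big[F(\bar\theta+\beta X)-F(\bar\theta)\bigm|\mathcal G\big]
&\ge2\inner{\nabla F(\bar\theta)}{p}-L_F\beta\Big(\norm p^2+\frac{\sigma^2}n\Big)\notag\\
&\ge\norm{\nabla F(\bar\theta)}^2-\norm{p-\nabla F(\bar\theta)}^2-\frac{L_F\beta\sigma^2}n .\label{eq:ascent}
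\end{align}

\noindent\emph{Step 2: the error in the mean.}
By convexity and Lemma~\ref{lem:two},
\[
\norm{p-\nabla F(\bar\theta)}^2\le\frac{2L_F^2}n\sum_i\norm{\theta_i-\bar\theta}^2+\frac{2\kappa^2}n\sum_i\norm{w_i-\nabla J_i(\theta_i)}^2 .
\]
The average $\bar\theta$ minimizes $y\mapsto\sum_i\norm{\theta_i-y}^2$, and each $\theta_i$ is $t$ steps of length at most $\beta G_F$ away from $\theta^k$. The first term on the right is therefore at most $2L_F^2G_F^2\beta^2t^2$.

\medskip\noindent\emph{Step 3: summation.}
Insert this into~\eqref{eq:ascent}, take expectations and average over $k<K$ and $t<\tau$. Because $\bar\theta^{k,\tau}=\bar\theta^{k+1,0}$, the left side telescopes to at most $2\Delta/(\beta K\tau)$. The average of $2t^2$ is at most $2\tau^2/3\le\tau^2$, which proves~\eqref{eq:main}.

For \alg\ and any $\beta>0$, Lemma~\ref{lem:pg} and (V), applied given $\theta_i^{k,t}$, yield $\delta^2\le G_J^2/m_{\mathrm{in}}$. Hence $\kappa\delta\le\hat b$, and~\eqref{eq:bkm} follows from~\eqref{eq:main} term by term.
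\end{proof}

\subsection[Rates]{Proof of Corollary~\ref{cor:rates} (rates)}\label{app:rates}

\begin{proof}
For the stated parameters, \eqref{eq:main} reads
\[
\mathcal E\le\tau^{-2}\big(2\Delta+L_F^2G_F^2+L_F\sigma^2/n\big)+2\kappa^2\delta^2 .
\]
It remains to show that $\delta^2=\mathcal O(\tau^{-2})$ and to count trajectories. In case~(i), $\delta^2\le G_J^2/\tau^2$, and each agent draws $\tau^4(\tau^2+2)$ trajectories.

In case~(ii), put $B:=L_JG_F/\tau$ and $e^k:=w_i^k-\nabla J_i(\theta^k)$. Since $\norm{\theta^k-\theta^{k-1}}\le\beta\tau G_F=G_F/\tau$, each summand in~\eqref{eq:track} has norm at most $B$. Given the history before round $k$, its mean is
\[
\int_0^1\nabla^2J_i\big(\theta^{k-1}+s(\theta^k-\theta^{k-1})\big)(\theta^k-\theta^{k-1})\,ds
=\nabla J_i(\theta^k)-\nabla J_i(\theta^{k-1}).
\]
So when $\tau\nmid k$, the increment $e^k-e^{k-1}$ has conditional mean zero, and (V) gives $\E\norm{e^k}^2\le\E\norm{e^{k-1}}^2+B^2/\tau$. When $\tau\mid k$, we have $\E\norm{e^k}^2\le G_J^2/\tau^2$. Thus $\E\norm{e^k}^2\le G_J^2/\tau^2+B^2$ for every $k$. Within a round, $\norm{\nabla J_i(\theta_i^{k,t})-\nabla J_i(\theta^k)}\le L_J\beta tG_F\le B$, and therefore
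\[
\delta^2\le2\big(G_J^2/\tau^2+B^2\big)+2B^2=\big(2G_J^2+4L_J^2G_F^2\big)\tau^{-2}.
\]
Each of the $\tau^2$ blocks of $\tau$ rounds uses at most $2\tau^2$ inner trajectories per agent. The curvature and outer batches use $2K\tau=2\tau^4$ more, so the total is at most $4\tau^4=\mathcal O(\varepsilon^{-2})$.
\end{proof}

\end{document}
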